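# The Dimension-Free Minimax Tracking Error of Strongly Convex Dispatch Under Dependent Load Variations and Observation Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how accurately a moving optimum can be tracked from one noisy gradient per step when only the growth of noise sums and drift over time windows is known. The costs are unknown, time varying, $c$-strongly convex, and $L$-smooth, with $\kappa=L/c$. No independence, mixing, or martingale property is assumed. For growth profiles satisfying a power-type regularity condition, the minimax time-averaged mean-square error, over deterministic algorithms and uniformly in the dimension, is given up to constants by one scalar equation. It is attained by a gradient algorithm whose step size is replaced by a filter of order $O(1+\ln\kappa)$, which is strictly distributed on a DC microgrid. For square-root growth with constants $C_d,C_\delta$ and sufficiently slow drift, the error is $(1+o(1))C_dC_\delta\ln^2\kappa/(2\pi^2c)$ as $\kappa\to\infty$. In this case every constant step size has worst-case error of order at least $\sqrt\kappa\,C_dC_\delta/c$. The lower bounds use general, nonseparable costs.**

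***Index Terms*— DC microgrids, load variations, dependent noise, distributed algorithms, minimax tracking.**

## Nomenclature

OLTA: Optimal load tracking and allocation

DC MG: Direct-current microgrid

## I. Introduction

The optimal dispatch of a DC MG moves with its loads and must be followed from noisy local measurements. Xie, Nazari, Wang, Yin, and Chen [1] analyzed this OLTA problem for a fixed quadratic cost. Their noise and load increments may belong to the weakly dependent class of Guo and Ljung [2], which requires only that sums over $h$ consecutive steps have size $O(\sqrt h)$. They bounded the error of a distributed gradient algorithm with step size $\mu$ by terms of orders $\sqrt\mu$ and $1/\sqrt\mu$, and interpreted this as a fundamental tradeoff.

That bound concerns one algorithm, and its proof relies on linearity. It leaves open how much error is irreducible, and what happens for the general convex costs with which the formulation in [1] begins. The difficulty is that a nonlinear gradient can convert fast, correlated oscillations into a lasting bias.

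For nonlinear costs, Cutler, Drusvyatskiy, and Harchaoui [3] give tracking bounds under martingale noise and a one-step drift bound. Their slow-drift error does not depend on $\kappa$. Lower bounds are known for exact gradients [4] and for unbiased feedback under variation budgets [5], [6]. Khodadadian [7] allows correlated noise and obtains matching scalar lower bounds, for deterministic affine maps. Window-average conditions [8] and linearly correlated noise [9] have been studied for a fixed optimum. These results do not determine the error when noise and drift are restricted only by window bounds.

The contributions of this paper are as follows: 1) For smooth strongly convex costs and any regular pair of noise and drift profiles, the dimension-free minimax error of deterministic algorithms is determined up to constants. 2) An algorithm attaining it is constructed, with the same communication as in [1]. 3) For power-law profiles and slow drift, the exact boundaries between no, logarithmic, and polynomial dependence on $\kappa$ are found. 4) For the weakly dependent class and slow drift, the leading constant as $\kappa\to\infty$ is identified. This lower bound holds even for a single cost that is only translated.

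The upper bounds use frequency-domain quadratic constraints, as in [10], [11]. Geometrically spaced filter poles are familiar from fractional-order control [12]. The lower bounds combine the resisting oracle of Nemirovski and Yudin [13] with the logarithmic growth of the triangularly truncated Hilbert matrix, which also underlies the Rademacher–Menshov phenomenon [14].

Section II formulates the problem. Section III introduces the balance equation and the algorithms. Section IV states the main results, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean or $\ell^2$ norm, and $\|x\|=(E|x|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on the exponent $\epsilon$ of Assumption 2.3, unless stated otherwise.

## II. Problem Formulation

### A. Motivating Scenarios

Overload penalties make a dispatch cost nonquadratic and increase its condition number. Changing prices make its curvature time varying. Moreover, vehicles that shift the load may also disturb the sensors, so noise and drift need not be independent. The model below admits all three effects.

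### B. Mathematical Formulation and Assumptions

At time $k\ge0$ the cost is $J_k$, with minimizer $x^*(k)$. An *algorithm* starts at $x(0)=0$, observes
$$y(k)=\nabla J_k(x(k))+d(k),$$
and selects $x(k+1)$ as an arbitrary deterministic function of $y(0),\dots,y(k)$. It has no other access to the costs. Write $\widetilde x(k)=x(k)-x^*(k)$ and $\Delta(k)=x^*(k+1)-x^*(k)$.

*Assumption 2.1:* Every realization of $J_k$ is $c$-strongly convex and has an $L$-Lipschitz gradient.

*Assumption 2.2:* For all $k\ge0$ and $h\ge1$,
$$\Big\|\sum_{i=k}^{k+h-1}d(i)\Big\|\le\sigma(h),\qquad \|x^*(k+h)-x^*(k)\|\le\delta(h).$$

*Assumption 2.3:* We have $\sigma\ge0$ and $\delta>0$. For some $\epsilon\in(0,1/2]$, the functions $\sigma(h)$ and $\delta(h)/h^{\epsilon}$ are nondecreasing, while $\sigma(h)/h^{1-\epsilon}$ and $\delta(h)/h$ are nonincreasing.

The costs and noise may be random and arbitrarily dependent. The weakly dependent class of [1] is the case
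$$\sigma(h)=C_d\sqrt h,\qquad \delta(h)=C_\delta\sqrt h,\qquad C_d,C_\delta>0. \tag{1}$$

Let $V_N=N^{-1}\sum_{k<N}\|\widetilde x(k)\|^2$. The *minimax tracking error* is
$$V^*=\sup_{R>0}\ \limsup_{N\to\infty}\ \sup_{\text{dimension}}\ \inf_{\text{algorithm}}\ \sup_{\text{data}}\ V_N,$$
where the data satisfy Assumptions 2.1 and 2.2 and $\|x^*(0)\|\le R$. The algorithm may know $c,L,\sigma,\delta,R$, and $N$.

We say that an algorithm *guarantees error $V$* if $\sqrt{V_N}\le\sqrt V+C'\|x^*(0)\|/\sqrt N$ for all $N\ge N_0$, with $C'$ and $N_0$ independent of the data and the dimension. This implies $V^*\le V$.

### C. A DC MG Example

*Example 2.1:* Consider a network with incidence matrix $M$, maximal degree $D_{\max}$, line currents $x$, loads $\ell(k)$, and supplies $u=Mx+\ell(k)$. Let
$$J_k(x)=\sum_{(i,j)}f_{ij}(x_{ij})+\sum_i f_i(u_i).$$
Suppose each $f_{ij}$ is $c$-strongly convex with $\bar r$-Lipschitz derivative, and each $f_i$ is convex with $\bar q$-Lipschitz derivative. Then Assumption 2.1 holds with $L=\bar r+2\bar qD_{\max}$.

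For two loads $\ell,\ell'$, let $\xi$ and $\lambda$ be the differences of the optimal line currents and of the nodal marginal costs. Optimality gives $c|\xi|^2+\langle\lambda,M\xi\rangle\le0$. Convexity and smoothness give $\langle\lambda,M\xi+\ell-\ell'\rangle\ge|\lambda|^2/\bar q$. Hence
$$|\xi|\le\tfrac12\sqrt{\bar q/c}\;|\ell-\ell'|. \tag{2}$$
A window bound on the loads therefore yields one on $x^*$, independently of $\bar r$.

## III. Balance Equation and Distributed Algorithms

### A. The Balance Equation

For a trial error level $\rho>0$, put $\Gamma=\rho\sqrt{cL}$ and, for $i,j\ge0$,
$$\alpha_i=2^{-i/2}\min\{\Gamma+\sigma(2^i),\,2^i\Gamma\},\qquad \beta_j=2^{-j/2}\min\{\delta(2^j),\,\rho\}.$$
The *balance equation* is
$$\sum_{0\le i\le j}\alpha_i\beta_j=c\rho^2. \tag{3}$$
It couples the noise at each time scale with the drift at that scale and all slower ones.

Let $m$ be the largest $i$ with $\Gamma+\sigma(2^i)\ge2^i\Gamma$, and let $n$ be the smallest $j$ with $\delta(2^j)\ge\rho$.

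*Lemma 3.1:* Under Assumption 2.3, equation (3) has a unique root $\rho_*>0$. At this root, $m<n$ and $n-m\asymp1+\ln\kappa$. For every $\rho$ with $m<n$,
$$\sum_{0\le i\le j}\alpha_i\beta_j\asymp\sum_{m\le i\le j\le n}\alpha_i\beta_j. \tag{4}$$

### B. Distributed Optimization Algorithms

Let $q$ be the forward time shift and $\zeta=2(q-1)/(q+1)$. Consider finite sums
$$A(\zeta)=A_0+\sum_{i\ge1}\frac{A_i}{1+t_i\zeta},\qquad B(\zeta)=B_0+\sum_{i\ge1}\frac{B_it_i\zeta}{1+t_i\zeta},$$
with positive coefficients and time constants $t_i$, subject to
$$2L\,B(\infty)\le A(\infty). \tag{5}$$
For $|q|\ge1$ we have $\operatorname{Re}\zeta\ge0$, so $\operatorname{Re}A\ge A(\infty)$ and $|B|\le B(\infty)$. Thus $B/A$ is a causal stable filter. Starting it at rest, use
$$x(k+1)=x(k)-\Big[\frac BA\,y\Big](k). \tag{6}$$

The filter acts on each coordinate separately. In Example 2.1, line $(i,j)$ needs only its measurement of $f_{ij}'(x_{ij})+f_i'(u_i)-f_j'(u_j)$. Hence (6) is strictly distributed, and constant $A,B$ recover the algorithm of [1].

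For $q=e^{\mathrm it}$ write $\zeta=\mathrm i\omega$, where $\omega=2\tan(t/2)$. Let $\hat d=\sum_{k<N}d(k)q^{-k}$, and define $\hat\Delta$ likewise.

*Lemma 3.2:* Let $c'=cL/(c+L)$ and $0<\eta<c'$, and set
$$D=\frac{\omega^2|A|^2}{4L}+\omega\operatorname{Im}(\bar AB)+\eta|B|^2,\qquad I_N=\frac1{2\pi}\int_{\mathbb R}\frac{E|A\hat\Delta+B\hat d|^2}{4D}\,d\omega.$$
All three terms of $D$ are nonnegative. Under Assumption 2.1 and (5), algorithm (6) satisfies
$$\sqrt{V_N}\le\sqrt{\frac{I_N}{(c'-\eta)N}}+\frac{C'\|x^*(0)\|}{\sqrt N},$$
where $C'$ depends only on $A,B,c,L,\eta$.

Two choices of filter will be used.

*Design 1 (general profiles):* At $\rho=\rho_*$, take
$$A=2\alpha_m+\sum_{i=m}^n\frac{\alpha_i}{1+2^i\zeta},\qquad B=\beta_n+\sum_{j=m}^n\frac{\beta_j2^j\zeta}{1+2^j\zeta}.$$

*Design 2 (weakly dependent class):* Let $U$ be the positive root of $e^U=4(\kappa+1)(U+2)^3$. Then $U>9$, and $U=\ln\kappa+O(\ln\ln\kappa)$ as $\kappa\to\infty$. Put $W=U+2$, $P=\lceil U\ln U\rceil$, and $\tau=U/P$. For $0<\mu\le1/(2LW)$, set
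$$\omega_+=4\mu LW,\qquad \omega_-=\omega_+e^{-U},\qquad \omega_j=\omega_-e^{(j-1/2)\tau},$$
$$A=1+\tau\sum_{j=1}^P\frac{\omega_j}{\omega_j+\zeta},\qquad B=\mu(W-A).$$

## IV. Minimax Tracking Errors

### A. General Load Variations and Observation Noises

*Theorem 4.1:* Under Assumptions 2.1–2.3,
$$V^*\asymp\rho_*^2.$$
More precisely:

1) Design 1 guarantees error $C\rho_*^2$, where $C$ is an absolute constant.
2) For every $N$ and every algorithm in dimension at least $4N$, there are nonrandom data with time-varying quadratic costs such that $|x^*(0)|\lesssim\rho_*$ and $|\widetilde x(k)|\gtrsim\rho_*$ for all $k<N$.

*Remark 4.1:* Part 2 covers centralized nonlinear algorithms with unlimited memory. Since the data may depend on a random seed, it also applies to a randomized algorithm seed by seed. Randomized algorithms facing data independent of their seed are not treated.

### B. Power-Law Load Variations and Observation Noises

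Let $\sigma(h)=C_dh^a$ and $\delta(h)=C_\delta h^b$, with $C_d,C_\delta>0$, $0\le a<1$, and $0<b\le1$. Equating the averaged noise $\sigma(T)/(cT)$ with the lag $\delta(T)$ gives the usual estimate
$$\rho_0=C_\delta T_0^b,\qquad T_0=\Big(\frac{C_d}{cC_\delta}\Big)^{1/\nu},\qquad \nu=1-a+b.$$

*Corollary 4.1:* Suppose $\rho_*\sqrt{cL}\le C_d$, which holds for all sufficiently small $C_\delta$. Put $\Lambda=1+\ln\kappa$. Up to constants depending on $a,b$, the ratio $V^*/\rho_0^2$ is as follows.

| Exponents | $V^*/\rho_0^2$ |
|---|---|
| $a>1/2,\ a+b>1$ | $1$ |
| $a>1/2,\ a+b=1$ | $\Lambda$ |
| $a=1/2<b$ | $\Lambda^{4b/(2b+1)}$ |
| $a=b=1/2$ | $\Lambda^2$ |
| $b<1/2,\ a+b<1$ | $\kappa^{(1-a-b)/\nu}$ |
| $a<1/2=b$ | $\kappa^{(1/2-a)/\nu}\Lambda^{2(1-a)/\nu}$ |
| $a<1/2<b$ | $\kappa^{b(1-2a)/\nu}$ |

*Remark 4.2:* In this regime, the usual estimate is correct uniformly in $\kappa$ exactly when $a>1/2$ and $a+b>1$. The second condition is Young's condition for integrating one rough signal against another [15]. At $(a,b)=(1/2,1)$, $\rho_0^2$ is the rate obtained in [3] for martingale noise. Replacing the martingale property by a window bound multiplies that rate by $\Lambda^{4/3}$.

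### C. Weakly Dependent Load Variations and Observation Noises

The class (1) lies where the two critical lines meet. Here the leading constant can be determined.

*Theorem 4.2:* Under Assumptions 2.1 and 2.2 with (1), Design 2 guarantees error
$$\Big(1+\frac1\kappa\Big)\frac{(U+17)^2}{4\pi^2c}\Big(\mu C_d^2+\frac{C_\delta^2}\mu\Big).$$

*Theorem 4.3:* Assume (1), $\kappa\ge e^3$, and $LC_\delta\le C_d$. For every $N$ and every algorithm in dimension at least $4N$, there are nonrandom data satisfying Assumptions 2.1 and 2.2 such that
$$|\widetilde x(k)|^2\ge\frac{C_dC_\delta}{2\pi^2c}\ln^2\kappa\qquad\text{for all }k<N,$$
with equality at $k=0$. The costs have the form $J_k(x)=J(x-x^*(k))$ for a single function $J$.

Take $\mu=C_\delta/C_d$. As $\kappa\to\infty$, uniformly in the slow-drift regime $2L(U+2)C_\delta\le C_d$, the two theorems give
$$V^*=\Big(1+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big)\frac{C_dC_\delta}{2\pi^2c}\ln^2\kappa. \tag{7}$$

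Tuning a constant step size cannot achieve this.

*Proposition 4.1:* Assume (1) and $\kappa>2$. For every $\mu>0$, there are two-dimensional data with time-varying quadratic costs, satisfying Assumptions 2.1 and 2.2, on which $x(k+1)=x(k)-\mu y(k)$ has
$$\liminf_{k\to\infty}|\widetilde x(k)|^2\ge\frac{C_dC_\delta}{2c}\sqrt{\kappa-2}.$$

## V. Case Study for Evaluation

*Example 5.1:* The six-feeder network of [1] has line resistances between $0.31$ and $0.4$, $\bar q=1$, and $D_{\max}=3$. Add the overload penalty $\frac\Pi2(|x_{ij}|-1100)_+^2$ to each line. We may take $c=0.31$ and $L=6.4+\Pi$. If $\|\ell(k+h)-\ell(k)\|\le C_\ell\sqrt h$, then (2) permits $C_\delta=0.9C_\ell$ for every $\Pi$. In the slow-drift regime, the guarantee of Theorem 4.2 thus grows only like $\ln^2\Pi$.

The table evaluates the bounds in units of $C_dC_\delta/c$, with $\mu=C_\delta/C_d$ in Design 2. No simulation is involved.

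| $\kappa$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Design 2, at most | 51 | 69 | 90 | 114 |
| Every algorithm, at least | 1.0 | 4.2 | 9.6 | 17 |
| Every constant step size, at least | 4.9 | 49 | 499 | 4999 |

The first row applies to this network. The other two are worst cases over the whole class of Section II-B. The lower-order terms of Theorem 4.2 have not been optimized, and they are substantial at these values of $\kappa$.

## VI. Concluding Remarks

For regular noise and drift profiles, equation (3) gives the dimension-free minimax tracking error up to constants, and local filtering of the gradient attains it. For the weakly dependent class with slow drift, the tradeoff of [1] extends to general smooth strongly convex costs with the unavoidable factor in (7).

The upper bounds concern time averages. The minimax lower bounds use unknown nonseparable costs, in a dimension proportional to the horizon. The corresponding limits for known costs and for a prescribed network are not determined here.

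## Appendix

**Proof of Lemma 3.1:**

Let
$$F(\rho)=\frac1{c\rho^2}\sum_{i\le j}\alpha_i\beta_j=\sqrt\kappa\sum_{i\le j}\frac{\alpha_i}\Gamma\frac{\beta_j}\rho.$$
The series converges because
$$\sum_{j\ge i}\alpha_i\beta_j\lesssim\rho2^{-i}(\Gamma+\sigma(2^i)), \tag{8}$$
and the right side decreases geometrically in $i$. Each term of $F$ is continuous, nonincreasing in $\rho$, and tends to zero as $\rho\to\infty$. By dominated convergence, so does $F$. Its first term is $\sqrt\kappa\min\{\delta(1)/\rho,1\}$. Hence $F>1$ for $\rho\le\delta(1)$, and $F$ strictly decreases thereafter. This gives a unique root. If $m\ge n$ there, the $(m,m)$ term would equal $\sqrt\kappa$, forcing $F>1$.

Now let $\rho$ be any level with $m<n$. The terms of (3) with $j<m$ sum to
$$\lesssim\Gamma\sum_{j<m}\delta(2^j)\lesssim\Gamma\delta(2^m)=\alpha_m\beta_m.$$
By (8), those with $i>n$ sum to $\lesssim\alpha_n\beta_n$. For the remaining terms, use $\sum_{i\le m}\alpha_i\lesssim\alpha_m$ and $\sum_{j\ge n}\beta_j\lesssim\beta_n$. This proves (4).

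For $m\le i\le j\le n$, Assumption 2.3 gives
$$\alpha_i\le\Gamma2^{i/2-\epsilon(i-m-1)},\qquad \beta_j\le\rho2^{-j/2-\epsilon(n-1-j)}.$$
Thus $\alpha_i\beta_j\le2\Gamma\rho2^{-\epsilon(n-m)}$. At the root, (4) yields $1\lesssim\sqrt\kappa\,(n-m+1)^22^{-\epsilon(n-m)}$, while $\alpha_m\beta_n\le c\rho^2$ yields $2^{n-m}\ge\kappa$. Therefore $n-m\asymp1+\ln\kappa$. ∎

**Proof of Lemma 3.2:**

For $\operatorname{Re}\zeta\ge0$, $\zeta\ne0$, the numbers $A$ and $B/\zeta$ lie in the same closed quadrant. Hence
$$\operatorname{Re}\frac{B}{\zeta A}\ge0, \tag{9}$$
and in particular $\omega\operatorname{Im}(\bar AB)\ge0$.

Fix a realization. Put $e=\widetilde x$, $g(k)=\nabla J_k(x(k))$, and $\gamma=1/(c+L)$. The standard inequality for smooth strongly convex functions [16, Theorem 2.1.12] gives
$$\langle g(k),e(k)\rangle\ge c'|e(k)|^2+\gamma|g(k)|^2. \tag{10}$$
For $k\ge N$, redefine $d(k)=\Delta(k)=0$ and $g(k)=ce(k)$. This preserves (10) and the errors before time $N$.

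Let $s=q-1$, so that $1/s=1/\zeta-1/2$. Extend the signals by zero to negative times, except for $\Delta(-1)=x^*(0)$. Then
$$(s+cB/A)\,e=-(B/A)(g-ce+d)-\Delta,$$
and the inputs $g-ce$, $d$, $\Delta$ have finite support. The function $s+cB/A$ is positive at $q=1$. Elsewhere in $|q|\ge1$, (9) and $|B/A|\le1/(2L)$ give $\operatorname{Re}(1+cB/(sA))\ge3/4$. So it has no zero in $|q|\ge1$, and $e,g$ are square summable. Their Fourier transforms satisfy
$$sA\hat e+B\hat g=-(A\hat\Delta+B\hat d)-qA\,x^*(0). \tag{11}$$

For complex scalars $X,Y$, put $D_0=\gamma|X|^2+\operatorname{Re}(X\bar Y)+\eta|Y|^2$. Direct expansion gives
$$\begin{aligned}&4D_0\big(\operatorname{Re}\langle\hat g,\hat e\rangle-\eta|\hat e|^2-\gamma|\hat g|^2\big)\\&\quad=(1-4\eta\gamma)|X\hat e+Y\hat g|^2-|(\bar X+2\eta\bar Y)\hat e-(\bar Y+2\gamma\bar X)\hat g|^2.\end{aligned}$$
Take $X=sA$ and $Y=B$. Since $\gamma\ge1/(2L)$, $|B|\le|A|/(2L)$, and $|s|\le|\omega|$,
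$$\frac{D_0}{|s|^2}=\gamma|A|^2+\frac{\operatorname{Im}(\bar AB)}\omega-\frac{\operatorname{Re}(\bar AB)}2+\frac{\eta|B|^2}{|s|^2}\ge\frac D{\omega^2}>0.$$
Sum (10), apply Parseval's identity, and use $dt/|s|^2=d\omega/\omega^2$. We obtain
$$(c'-\eta)\sum_k|e(k)|^2\le\frac1{2\pi}\int_{\mathbb R}\frac{|sA\hat e+B\hat g|^2}{4D}\,d\omega.$$
Take expectations, substitute (11), and apply Minkowski's inequality. The initial term has the stated form because $\int|A|^2/D\,d\omega<\infty$. ∎

The next lemma converts window bounds into frequency bounds.

*Lemma A.1:* Let $(v,\psi)$ be $(d,\sigma)$ or $(\Delta,\delta)$. For $0<\lambda\le2$, put
$$Q(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{2\lambda}{\omega^2+\lambda^2}E|\hat v|^2\,d\omega.$$
Under Assumptions 2.2 and 2.3, $Q(1/h)\le4N\psi(h)^2/h$ for integers $1\le h\le N$. If $\psi(h)=C\sqrt h$, then $Q(\lambda)\le NC^2$ for all $\lambda\in(0,2]$.

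*Proof:* Let $r=(2-\lambda)/(2+\lambda)\in[0,1)$. The Poisson formula gives
$$Q(\lambda)=\sum_{i,j<N}r^{|i-j|}E\langle v(i),v(j)\rangle.$$
Partition $\{0,\dots,N-1\}$ into intervals $I$ by cutting each gap with probability $1-r\le\lambda$, independently of everything else. Indices $i,j$ share an interval with probability $r^{|i-j|}$. Therefore
$$Q(\lambda)=E\sum_I\Big|\sum_{k\in I}v(k)\Big|^2\le E\sum_I\psi(|I|)^2.$$
This proves the second claim.

For the first, take $\lambda=1/h$ and use $\psi(|I|)^2\le\psi(h)^2(1+|I|^2/h^2)$. The expected number of intervals is at most $2N/h$, and $E\sum_I|I|^2\le N(1+r)/(1-r)=2Nh$. ∎

**Proof of Theorem 4.1, part 1:**

Work at $\rho=\rho_*$ with $N\ge2^n$. All constants in this proof are absolute. Since $\alpha_m=\Gamma2^{m/2}$ and $\beta_n\le\sum_{j>n}\beta_j$, equation (3) gives
$$B(\infty)\le\sum_{j\ge m}\beta_j\le\frac{c\rho^2}{\alpha_m}=\frac{\alpha_m}{2^mL}. \tag{12}$$
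Thus (5) holds. Take $\eta=c/4$, so that $c'-\eta\ge c/4$. It suffices to prove $I_N\lesssim Nc\rho^2$.

*High frequencies, $|\omega|\ge2^{-m}$.* Use $D\ge\omega^2|A|^2/(4L)$ and $|B/A|\le1/(2^mL)$. By Lemma A.1, the contribution is
$$\lesssim NL\Big[\delta(2^m)^2+\frac{\sigma(2^m)^2}{4^mL^2}\Big].$$
Here $\delta(2^m)=2^{m/2}\beta_m\le\Gamma/L$ by (12), and $\sigma(2^m)\le\sigma(2^{m+1})\le2^{m+1}\Gamma$. The contribution is therefore $\lesssim N\Gamma^2/L=Nc\rho^2$.

*Low frequencies, $|\omega|\le2^{-n}$.* Use $D\ge c|B|^2/4$ and $|B|\ge\beta_n=\rho2^{-n/2}$. Equation (3) gives $\sum_{i\le n}\alpha_i\le c\rho2^{n/2}$. Consequently $|A/B|\le3c2^n$ and $\sigma(2^n)\le c\rho2^n$. Also $\delta(2^n)\le2\delta(2^{n-1})\le2\rho$. By Lemma A.1, the contribution is
$$\lesssim\frac N{4^nc}\big[c^24^n\delta(2^n)^2+\sigma(2^n)^2\big]\lesssim Nc\rho^2.$$

*Intermediate frequencies, $2^{-i-1}\le|\omega|\le2^{-i}$ with $m\le i<n$.* Put $\bar\alpha_i=\sum_{j=m}^i\alpha_j$ and $\bar\beta_i=\sum_{j=i}^n\beta_j$. Since $\alpha_{j+1}\le\sqrt2\alpha_j$ and $\beta_{j-1}\le\sqrt2\beta_j$, termwise estimates give, for $\omega>0$,
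$$|A|\asymp\operatorname{Re}A\asymp\bar\alpha_i,\qquad |B|\asymp\operatorname{Re}B\asymp\bar\beta_i,\qquad -\operatorname{Im}A\ge\tfrac25\alpha_i,\qquad \operatorname{Im}B\ge\tfrac25\beta_i.$$
Hence $D\gtrsim2^{-i}(\bar\alpha_i\beta_i+\bar\beta_i\alpha_i)$, and negative $\omega$ is symmetric. We also have $\sigma(2^i)\le2^{i/2+1}\alpha_i$ and $\delta(2^i)=2^{i/2}\beta_i$. By Lemma A.1, the integrals of $E|\hat d|^2$ and $E|\hat\Delta|^2$ over this band are $\lesssim N2^{-i}\alpha_i^2$ and $\lesssim N2^{-i}\beta_i^2$, respectively.

The band thus contributes $\lesssim N(\bar\alpha_i\beta_i+\bar\beta_i\alpha_i)$. By (3), these quantities sum to at most $2Nc\rho^2$. ∎

**Proof of Theorem 4.2:**

Condition (5) follows from $2\mu LW\le1$. Take $\eta=\omega_-W/\mu$, which equals $c'/W$ by the choice of $U$. Since $|A|\ge1$, $|B|\ge\mu$, and $\operatorname{Im}(\bar AB)=\mu W\operatorname{Im}\bar A$,
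$$D\ge\mu W\omega^2\Big[\frac1{\omega_+}+\tau\sum_{j=1}^P\frac{\omega_j}{\omega_j^2+\omega^2}+\frac{\omega_-}{\omega^2}\Big].$$
Extend $\omega_j$ to all $j\in\mathbb Z$. Convexity of the exponential gives $\tau\sum_{j\le0}\omega_j\le\omega_-$ and $\tau\sum_{j>P}\omega_j^{-1}\le\omega_+^{-1}$. So the bracket is at least the corresponding sum over all of $\mathbb Z$.

Put $u=\ln(|\omega|/\omega_-)$. For $\lambda=\omega_-e^v$,
$$\frac{2\lambda}{\omega^2+\lambda^2}=\frac{\operatorname{sech}(u-v)}{|\omega|}. \tag{13}$$
For every real $v$, Poisson summation and $\tau\le1/\ln U$ give
$$\tau\sum_{j\in\mathbb Z}\operatorname{sech}(v+j\tau)\ge\pi-2\pi\sum_{l\ge1}\operatorname{sech}(\pi^2l/\tau)\ge\pi(1-1/U).$$
It follows that
$$D\ge\mu W|\omega|\max\{\tfrac\pi2(1-1/U),\,e^{u-U},\,e^{-u}\}.$$

Let $\bar u$ be the point of $[0,U]$ nearest to $u$. Comparing monotone sums with integrals, and using $\tau\le1$, we get
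$$|A|\le1+\tau\sum_{j=1}^P\min\Big\{1,\frac{\omega_j}{|\omega|}\Big\}\le U-\bar u+3.$$
In the same way, $|B|\le\mu(\bar u+3)$. Define $\Psi(u)=(\bar u+3)\min\{1,2e^{U-u},2e^u\}$. By Cauchy–Schwarz,
$$\frac{|A\hat\Delta+B\hat d|^2}{4D}\le\frac{U+6}{2\pi(1-1/U)\mu W}\cdot\frac{\Psi(U-u)|\hat\Delta|^2+\mu^2\Psi(u)|\hat d|^2}{|\omega|}. \tag{14}$$

We claim that
$$\Psi(u)\le\frac1\pi\int_0^U(v+3)\operatorname{sech}(u-v)\,dv+6\operatorname{sech}u+2(U+3)\operatorname{sech}(u-U). \tag{15}$$
Outside $[0,U]$ this follows from $e^{-|v|}\le\operatorname{sech}v$. Inside, use
$$u+3=\frac1\pi\int_{\mathbb R}(v+3)\operatorname{sech}(u-v)\,dv.$$
The parts over $v<0$ and $v>U$ are at most $6e^{-u}/\pi$ and $2(U+4)e^{u-U}/\pi$. This proves (15).

The right side of (15) is a positive mixture of the functions $\operatorname{sech}(u-v)$, $v\in[0,U]$, with total mass at most $(U+10)^2/(2\pi)$. By reflection, $\Psi(U-u)$ has a majorant of the same kind. Since $\omega_+\le2$, we may apply Lemma A.1 through (13). Then (14) and $c'-\eta=c'(U+1)/W$ give
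$$\frac{I_N}{(c'-\eta)N}\le\frac{U(U+6)(U+10)^2}{4\pi^2c'(U^2-1)}\Big(\mu C_d^2+\frac{C_\delta^2}\mu\Big).$$
For $U\ge9$, we have $U(U+6)/(U^2-1)\le1+7/U$ and $(1+7/U)(U+10)^2\le(U+17)^2$. Finally, $1/c'=(1+1/\kappa)/c$. ∎

**A common construction for the lower bounds:**

Let $\ell^2$ be indexed by $u\ge0$, with basis $\mathbf e_u$. On one-sided and two-sided sequences, let $(Sv)(u)=v(u+1)$, and put $S^\infty=0$.

Call $g,\Theta\in\ell^2$ an *admissible pair* if there are $\tilde g,\tilde\Theta\in\ell^2(\mathbb Z)$, with $\tilde g=g$ on $u\ge1$ and $\tilde\Theta=\Theta$ on $u\ge0$, such that
$$\Big|\sum_{k=0}^{h-1}S^k\tilde g\Big|\le\sigma(h),\qquad|\tilde\Theta-S^h\tilde\Theta|\le\delta(h)\qquad(h\ge1). \tag{16}$$

*Lemma A.2:* Let $g,\Theta$ be admissible, and put $p=g-c\Theta$ and $w=L\Theta-g$.

1) Suppose $\langle p,w\rangle\ge0$. For every $N$ and every algorithm in dimension at least $4N$, there are nonrandom data with quadratic costs, satisfying Assumptions 2.1 and 2.2, such that $|x^*(0)|=|\Theta|$ and $|\widetilde x(k)|\ge|\Theta|$ for all $k<N$.
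2) Suppose $L>c$ and
$$\langle p-S^ip,\ w-S^jw\rangle\ge0\qquad\text{for all }i,j\in\{1,2,\dots,\infty\}. \tag{17}$$
Then the same conclusion holds with translates of one function in place of the quadratic costs.

Note that $\langle p,w\rangle\ge0$ holds whenever
$$\langle g,\Theta\rangle\ge c|\Theta|^2+|g|^2/L. \tag{18}$$

*Proof:* Let $X_k=\operatorname{span}\{\mathbf e_u:u<k\}$. For $v\in\ell^2$, let $v^{[k]}\perp X_k$ denote $v$ moved $k$ places to the right. We first construct convex functions $\varphi_k$, minimized at zero and with $(L-c)$-Lipschitz gradients, such that
$$\nabla\varphi_k(\xi+\Theta^{[k]})\in p^{[k]}+X_k\qquad(\xi\in X_k,\ k<N). \tag{19}$$

*Step 1: quadratic costs.* If $p=0$, take $\varphi_k=0$. Otherwise $\langle p,w\rangle\ge0$ says that $(L-c)\langle p,\Theta\rangle\ge|p|^2$, and we take
$$\varphi_k(z)=\frac{\langle p^{[k]},z\rangle^2}{2\langle p,\Theta\rangle}.$$

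*Step 2: a single cost.* Put $\bar w=w/(L-c)$. For $T\subset\{0,\dots,N-1\}$, define the affine function
$$\phi_T(z)=\sum_{r\in T}\big\langle(p-S^{r-r'}p)^{[r]},\ z-\bar w^{[r]}\big\rangle.$$
Here $r'$ is the predecessor of $r$ in $T$, and $r'=-\infty$ for the first element. Let $\phi=\max_T\phi_T$. The empty set gives $\phi\ge0$, and (17) with $j=\infty$ gives $\phi(0)=0$.

Let $\phi^k$ be the maximum over those $T$ with $\max T=k$. For each such $T$, the component of $\nabla\phi_T$ orthogonal to $X_k$ telescopes to $p^{[k]}$. Thus
$$\phi^k(\xi+z)=\phi^k(\xi)+\langle p^{[k]},z\rangle\qquad(\xi\in X_k,\ z\perp X_k). \tag{20}$$

On $X_k+\bar w^{[k]}$, a summand of $\phi_T$ with $r\ge k$ equals
$$-\langle p-S^{r-r'}p,\ \bar w-S^{r-k}\bar w\rangle.$$
This is nonpositive by (17), and it is zero for $r=k$. Deleting all $r\ge k$ from $T$ and then appending $k$ therefore cannot decrease $\phi_T$ there. So $\phi=\phi^k$ on $X_k+\bar w^{[k]}$, while $\phi\ge\phi^k$ everywhere.

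Let $\varphi$ be the Moreau envelope
$$\varphi(z)=\min_v\Big\{\phi(v)+\frac{L-c}2|z-v|^2\Big\}.$$
It is convex, and its gradient $(L-c)(z-v)$, with $v$ the minimizer, is $(L-c)$-Lipschitz [17, Ch. 12]. Also $\varphi\ge0=\varphi(0)$.

For $z=\xi+\Theta^{[k]}$, first minimize with $\phi^k$ in place of $\phi$. By (20), the minimizer has component $\Theta^{[k]}-p^{[k]}/(L-c)=\bar w^{[k]}$ orthogonal to $X_k$. Since $\phi=\phi^k$ at that point, it is also the minimizer for $\phi$. Hence (19) holds with $\varphi_k=\varphi$ for every $k<N$.

*Step 3: the data.* Define $\theta(k),d_0(k)\in\ell^2$ by
$$\theta(k)(u)=-\tilde\Theta(u-k),\qquad d_0(k)(u)=-\tilde g(u-k).$$
Then $\theta(k)\in-\Theta^{[k]}+X_k$ and $d_0(k)\in-g^{[k]}+X_{k+1}$. Let $\mathcal H$ be the span of $\mathbf e_k,\Theta^{[k]},g^{[k]}$ for $k<N$. Given an isometry $O$ from $\mathcal H$ into the decision space, set
$$x^*(k)=O\theta(k),\qquad d(k)=Od_0(k),$$
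$$J_k(x)=\tfrac c2|x-x^*(k)|^2+\varphi_k\big(O^\top(x-x^*(k))\big).$$
From time $N$ on, freeze the cost and set $d=0$. Assumption 2.1 holds by construction, and Assumption 2.2 follows from (16).

If $O^\top x(k)\in X_k$, then (19) and $c\Theta+p=g$ show that $y(k)=cx(k)+Ov$. Here $v\in X_{k+1}$ is determined by $O^\top x(k)$.

We may therefore construct $O$ while running the algorithm. Once $x(k)$ is known, choose a unit vector $O\mathbf e_k$ orthogonal to $x(0),\dots,x(k)$ and to all earlier $O\mathbf e_u$. Compute $y(k)$ from the formula just given. After $N$ steps, map $\mathcal H\ominus X_N$ isometrically into the orthogonal complement of all these vectors. Dimension $4N$ suffices.

The completed $O$ satisfies $O^\top x(k)\in X_k$ for every $k<N$, so the computed observations are the true ones. Finally, $|\widetilde x(k)|\ge|O^\top x(k)-\theta(k)|\ge|\Theta|$. ∎

**Proof of Theorem 4.1, part 2:**

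We use two elementary sequences. If $v$ is supported on $[0,t)$, its extension $v-S^tv$ satisfies
$$\Big|\sum_{k=0}^{h-1}S^k(v-S^tv)\Big|\le2\min\{h,t\}|v|, \tag{21}$$
because the sum is symmetric in $h$ and $t$. The tent $\vartheta_j(u)=(1-2^{-j-1}|u|)_+$ satisfies
$$|\vartheta_j-S^h\vartheta_j|\le4\cdot2^{-j/2}\min\{h,2^j\}. \tag{22}$$
It is at least $1/2$ on $[0,2^j)$, and its restriction to $u\ge0$ has norm $\asymp2^{j/2}$.

Work at $\rho=\rho_*/K$, where $K\ge1$ will depend only on $\epsilon$. By Lemma A.2, it suffices to find an admissible pair with $|\Theta|\asymp\rho$ and $\langle p,w\rangle\ge0$. Until $K$ is fixed, implicit constants do not depend on it.

*Case $m\ge n$.* Here $\delta(2^m)\ge\rho$. We take $g=c\Theta$, so that $p=0$.

If $m=0$, use $\Theta=\rho\mathbf e_0/2$ and $\tilde g=0$. If $m\ge1$, then $\sigma(2^m)\ge(2^m-1)\Gamma\ge c\rho2^{m-1}$. Let $\Theta$ be a small constant multiple of $\rho2^{-m/2}\vartheta_m$. Both profiles satisfy $\psi(h)\ge\psi(2^m)\min\{h2^{-m},1\}$, so (21) and (22) give admissibility.

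*Case $m<n$.* We first show that
$$\sum_{i\le j}\alpha_i\beta_j\gtrsim\sqrt K\,c\rho^2. \tag{23}$$
Mark quantities at $\rho_*$ by a star, and put $H_i=\sum_{j\ge i}\beta_j$. We have $\beta_j^*=\beta_j$ for $j<n$, and $\beta_j^*\le\beta_j\min\{K,2^{j-n+1}\}$ for $j\ge n$. Thus $H_i^*\lesssim\sqrt KH_i$ for $i\le n$, and $H_i^*\le KH_i$ for all $i$. Also $\alpha_i^*\le K\alpha_i$ for all $i$, and $\alpha_i^*\le K\Gamma2^{-i/2}+\alpha_i$ for $i>n$. Since $\alpha_0=\Gamma$,
$$K^2c\rho^2=\sum_i\alpha_i^*H_i^*\lesssim K^{3/2}\sum_{i\le n}\alpha_iH_i+K\Gamma H_0^*+K\sum_{i>n}\alpha_iH_i\lesssim K^{3/2}\sum_i\alpha_iH_i.$$
This proves (23).

For indices in $[m,n]$, define nonnegative numbers $\sigma_i',\delta_j'$ by
$$\sum_{l=m}^i\sigma_l'=\sigma(2^i),\qquad\sum_{l=j}^n\delta_l'=2^{-j}\delta(2^j).$$
On $u\ge0$, set
$$g=\Gamma\mathbf e_0+\sum_{i=m}^n\sigma_i'2^{-3i/2}\mathbf 1_{[0,2^i)},\qquad\Theta=\sum_{j=m}^n\delta_j'2^{j/2}\vartheta_j.$$
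Assumption 2.3 gives
$$\sum_i\sigma_i'\min\{h2^{-i},1\}\le\sigma(h)+h\sum_{2^i>h}2^{-i}\sigma(2^i)\lesssim\sigma(h),$$
$$\sum_j\delta_j'\min\{h,2^j\}\le\delta(h)+\sum_{2^j<h}\delta(2^j)\lesssim\delta(h).$$
The term $\Gamma\mathbf e_0$ can be omitted from $\tilde g$. By (21) and (22), the pair is admissible after multiplication by a constant.

Since $\sigma(2^m)\le2^{m+1}\Gamma$ and $\rho\le\delta(2^n)\le2\rho$, summing geometric series gives $|g|\asymp\Gamma$ and $|\Theta|\asymp\rho$. Moreover,
$$\langle g,\Theta\rangle\ge\Gamma\sum_j\delta_j'2^{j/2}+\frac12\sum_{i\le j}\sigma_i'\delta_j'2^{(j-i)/2}\gtrsim\sum_{m\le i\le j\le n}\alpha_i\beta_j.$$
For the last inequality, sum the bound
$$\alpha_i\beta_j\le2^{(j-i)/2}\Big(\Gamma+\sum_{l\le i}\sigma_l'\Big)\sum_{l\ge j}\delta_l'$$
and exchange the order of summation.

By (4) and (23), $\langle g,\Theta\rangle\gtrsim\sqrt{K/\kappa}\,|g||\Theta|$. Fix $K$ so large that this forces $\langle g,\Theta\rangle\ge2|g||\Theta|/\sqrt\kappa$. Scale $g$ and $\Theta$ separately, by factors $\asymp1$, so that they are admissible and $|g|=\sqrt{cL}\,|\Theta|$. Then
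$$\langle g,\Theta\rangle\ge2c|\Theta|^2=c|\Theta|^2+|g|^2/L,$$
which is (18). ∎

**Proof of Corollary 4.1:**

For fixed $\rho$, dominated convergence gives $F(\rho)\to0$ as $C_\delta\to0$. Thus $\rho_*\to0$, and the hypothesis eventually holds.

Under it, $\Gamma\le\sigma(1)$ at the root. Therefore $\alpha_i\asymp C_d2^{i(a-1/2)}$ for $i\ge m$, and $\beta_j\asymp C_\delta2^{j(b-1/2)}$ for $j\le n$. Write $\rho_*=r\rho_0$ and $t_i=2^i/T_0$. The definitions of $m,n$, together with (3) and (4), give
$$t_m\asymp(r\sqrt\kappa)^{-1/(1-a)},\qquad t_n\asymp r^{1/b},\qquad r^2\asymp\sum_{m\le i\le j\le n}t_i^{a-1/2}t_j^{b-1/2}.$$
Since $n-m\asymp\Lambda$, the sum has the following orders in the seven rows of the table:
$$t_n^{a+b-1},\quad\Lambda,\quad\Lambda t_n^{b-1/2},\quad\Lambda^2,\quad t_m^{a+b-1},\quad\Lambda t_m^{a-1/2},\quad t_m^{a-1/2}t_n^{b-1/2}.$$
Solve for $r^2$ in each case and apply Theorem 4.1. ∎

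**Proof of Theorem 4.3:**

Put $\mu=C_\delta/C_d$, $\lambda_2=\mu L\le1$, and $E_1=C_dC_\delta/(2\pi^2c)$. For $0<\lambda_1<\lambda_2$, define
$$\Theta(u)=\frac{C_\delta}\pi\int_{\lambda_1}^{\lambda_2}(1-\lambda)^u\frac{d\lambda}\lambda,\qquad g=\frac{\Theta-S\Theta}\mu.$$

*Admissibility.* Extend $\Theta$ by $\tilde\Theta(-1-u)=\Theta(u)$, and put $r_i=1-\lambda_i$. Then $\tilde\Theta-S\tilde\Theta=S\chi$, where $\chi(0)=0$ and
$$\chi(j)=\frac{C_\delta}\pi\cdot\frac{r_1^{|j|}-r_2^{|j|}}j\qquad(j\ne0).$$
For $0\le r<1$ and $0\le t\le\pi$,
$$\sum_{j\ge1}\frac{r^j\sin jt}j=\arctan\frac{r\sin t}{1-r\cos t}\in[0,\pi/2].$$
The Fourier transform of $\chi$ is thus bounded by $C_\delta$, so $|\sum_{k=0}^{h-1}S^k\chi|\le C_\delta\sqrt h$. With $\tilde g=S\chi/\mu$, both bounds in (16) follow.

*Choice of $\lambda_1$.* Telescoping gives
$$\langle g,\Theta\rangle\ge\frac{\Theta(0)^2}{2\mu}=cE_1\ln^2\frac{\lambda_2}{\lambda_1}.$$
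Integrating the inequality $\sum_u(1-\lambda)^u(1-\lambda')^u\le1/\max\{\lambda,\lambda'\}$ gives
$$|g|^2/L\le4cE_1,\qquad|\Theta|^2\le4E_1\mu c/\lambda_1.$$
As $\lambda_1$ decreases from $\lambda_2$ to zero, $|\Theta|$ increases continuously from zero to infinity. Choose $\lambda_1$ so that $|\Theta|^2=E_1\ln^2\kappa$.

Then $\mu c/\lambda_1\ge(\ln^2\kappa)/4\ge9/4$, and
$$\ln^2\frac{\lambda_2}{\lambda_1}\ge\Big(\ln\kappa+\ln\frac94\Big)^2\ge\ln^2\kappa+4.$$
So (18) holds, and $\langle p,w\rangle\ge0$.

*Verification of (17).* The sequences $p$ and $w$ are obtained by inserting the factors $\lambda/\mu-c$ and $L-\lambda/\mu\ge0$, respectively, into the integral for $\Theta$. Thus $w$ is positive, decreasing, and log-convex. It follows that $w-S^jw=\varpi w$ pointwise, for a nonnegative nonincreasing sequence $\varpi$.

Put $r=1-\mu c$. Since $(\lambda/\mu-c)(r^i-(1-\lambda)^i)\ge0$, we have $S^ip\le r^ip$ pointwise. In particular, once $p$ is nonpositive, it stays nonpositive.

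If this first happens at $u_0$, then $\langle p,\varpi w\rangle\ge\varpi(u_0)\langle p,w\rangle\ge0$. If it never happens, $\langle p,\varpi w\rangle\ge0$ trivially. Therefore
$$\langle p-S^ip,\ w-S^jw\rangle\ge(1-r^i)\langle p,\varpi w\rangle\ge0,$$
including the cases $i=\infty$ and $j=\infty$. Part 2 of Lemma A.2 completes the proof. ∎

**Proof of Proposition 4.1:**

If $\mu>2/L$, the iteration diverges on a fixed quadratic with Hessian $LI$ and nonzero minimizer. So let $\mu\le2/L$, and identify $\mathbb R^2$ with $\mathbb C$.

The number $z=2c-\mathrm ic\sqrt{\kappa-2}$ lies on the circle with diameter $[c,L]$. As in Step 1 of Lemma A.2, there are symmetric matrices $H_k$ with spectrum in $[c,L]$ and $H_ke^{\mathrm ikt}=ze^{\mathrm ikt}$, for any real $t$. Use these as Hessians, with $t\in(0,\pi)$ defined by $1-\mu z=\varrho e^{\mathrm it}$, $\varrho>0$. Then $1-2\mu c\le\varrho\le1$, and
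$$\varsigma^2:=\sin(t/2)\ge\tfrac12\sin t\ge\tfrac12\mu c\sqrt{\kappa-2}.$$

Take $x^*(0)=0$ and
$$d(k)=-C_d\varsigma e^{\mathrm i(k+1)t},\qquad\Delta(k)=-C_\delta\varsigma e^{\mathrm i(k+1)t}.$$
Assumption 2.2 holds because $\varsigma\min\{h,\varsigma^{-2}\}\le\sqrt h$.

By induction, $\widetilde x(k)=r_ke^{\mathrm ikt}$, where $r_0=0$ and $r_{k+1}=\varrho r_k+(\mu C_d+C_\delta)\varsigma$. Hence
$$\lim_{k\to\infty}r_k^2\ge\frac{(\mu C_d+C_\delta)^2\varsigma^2}{4\mu^2c^2}\ge\frac{C_dC_\delta}{2c}\sqrt{\kappa-2}.\qquad∎$$

## References

[1] S. Xie, M. H. Nazari, L. Y. Wang, G. Yin, and W. Chen, "Impact of stochastic generation/load variations on distributed optimal energy management in DC microgrids for transportation electrification," *IEEE Trans. Intell. Transp. Syst.*, doi: 10.1109/TITS.2021.3067196.

[2] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, no. 8, pp. 1388–1402, 1995.

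[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, vol. 24, 2023.

[4] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, no. 5, 2015.

[6] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238, 2026.

[7] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[8] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," in *Proc. ICLR*, 2022.

[9] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," in *Proc. NeurIPS*, 2023.

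[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[12] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, no. 1, 2000.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[15] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

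[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
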